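# Certifying a phylogeny with few compatible 5-subsets

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** A complete set of quartet topologies on $n$ taxa comes from a phylogeny if and only if all 5-subsets containing one fixed taxon are compatible. This criterion of Bandelt and Dress inspects about $n^4/24$ subsets. Wu, Kao, Lin and You used a single compatible 5-subset as evidence that its topologies are correct. We ask how many 5-subsets, fixed in advance, must be compatible before the whole input can be trusted.

**Results:** There is a family of $(1+o(1))n^4/48$ subsets whose compatibility forces the input to come from a phylogeny. To force agreement with a phylogeny on all but $o(n^4)$ quartets, $(1+o(1))n^4/60$ subsets are necessary and sufficient. Under independent, symmetric quartet errors of any fixed probability $0<p<2/3$, and in the worst case over the true phylogeny, $n^4/60$ is also the threshold at which compatibility makes it likely that almost all topologies are correct.

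**Conclusion:** The classical criterion can be replaced by one with asymptotically half as many conditions, and cannot be replaced by one with asymptotically fewer than two fifths as many. The optimal constant for exact certification, between these two values, remains open.

## Background

A *phylogeny* on a set $S$ of $n$ taxa is an unrooted tree whose leaves are labeled by $S$ and whose internal nodes have degree 3. A *quartet* is a set of four taxa. The quartet $\{a,b,c,d\}$ has three possible topologies, written $ab|cd$, $ac|bd$ and $ad|bc$. A phylogeny *satisfies* $ab|cd$ if the path from $a$ to $b$ avoids the path from $c$ to $d$.

A quartet topology set $Q$ is *complete* if it has exactly one topology for each quartet. All topology sets given as input in this paper are complete, and $Q_T$ denotes the one induced by a phylogeny $T$. A subset of $S$ is *compatible* with $Q$ if some phylogeny on that subset satisfies all its topologies in $Q$.

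Inferred topologies contain errors, and the true phylogeny is not available for comparison. Compatibility, however, can be observed. Wu, Kao, Lin and You [1] start their algorithm M-VOTE from a compatible 5-subset. Their reason is that such a subset contains 0, 2, 4 or 5 errors, and never exactly one. From this they compute the probability that a given compatible 5-subset is correct. It is natural to ask how this evidence accumulates over many overlapping 5-subsets.

One end of the scale is classical. By work of Colonius and Schulze [2] and Bandelt and Dress [3], $Q$ is induced by a phylogeny if all 5-subsets are compatible, and the $\binom{n-1}{4}$ subsets containing a fixed taxon already suffice. This criterion underlies parameterized algorithms [4] and property testers [5,6]. To our knowledge, no smaller sufficient family was known.

There is also a reason to expect the criterion to be optimal. It can be proved by repeating one rule: if five 5-subsets of a 6-subset are compatible, so is the sixth. By the weak saturation theorem of Frankl and Kalai [7,8], a family that generates all 5-subsets under this rule has at least $\binom{n-1}{4}$ members.

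Other work addresses different questions. The testers in [5,6] make random choices for a fixed input, and Lin [6] shows that their number of queries can be independent of $n$. We require one family that works for every input. Alon, Snir and Yuster [9] study local compatibility for incomplete topology sets. Steel and Sanderson [10] use four-way partitions to decide when subtrees determine a phylogeny that is already assumed to exist. Our lower bound uses the same partitions.

In this paper, we show that the classical criterion is not optimal, and we find the sharp threshold for its approximate version.

## Methods

We first define certificates and prove a lower bound. We then give two constructions, one approximate and one exact.

### Certificates and the error model

Write $V=\binom n4$ and $X+x=X\cup\{x\}$. Let $F$ be a family of 5-subsets of $S$. We say that $Q$ *passes* $F$ if every member of $F$ is compatible with $Q$. The family is a *$\delta$-certificate* if every $Q$ that passes it differs from some $Q_T$ on at most $\delta V$ quartets. A 0-certificate is called *exact*.

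In the error model of [1], $Q$ is generated from a phylogeny $T_{\rm true}$. Independently for each quartet, the true topology is kept with probability $1-p$ and is replaced by each alternative with probability $p/2$. Only Corollary 7 uses this model.

**Lemma 1** (see [3] and [5, Theorem 2]) *Fix a taxon $r\in S$. Then $S$ is compatible with $Q$ if and only if every 5-subset containing $r$ is compatible with $Q$.*

Both constructions prescribe how often each quartet is used. We give each quartet a number of *slots* and form a 5-uniform *slot hypergraph*. Its vertices are the slots, and an edge consists of one slot from each quartet of a 5-subset. A matching in this hypergraph selects a family of 5-subsets.

**Lemma 2** *Fix $0<\xi<1/10$ and $K>0$. Consider a 5-uniform $D$-regular hypergraph on $5W$ vertices, where $D\ge W^{1/5}$ and every two vertices lie in at most 8 edges. If $W$ is large, there is a random matching $M$ with $\lfloor(1-\xi)W\rfloor$ edges and the following properties.*

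*(a) Any $k$ given edges all belong to $M$ with probability at most $(4\xi^{-5}/D)^k$.*

*(b) If edge weights $w(e)\in[0,K]$ have average at most $1+\xi$, then*
$$\mathbb E\prod_{e\in M}w(e)\le \exp\big(O(\xi\ln(1/\xi))\,W\big),$$
*where the implied constant is absolute.*

This follows from a theorem of Bennett and Bohman [11] and a weighted form of an entropy argument of Radhakrishnan and Luria [12,13]. The proof is in Appendix B.

### A lower bound of $(2/5-o(1))V$

**Theorem 3** *For every $\varepsilon>0$ there is $\delta>0$ such that, for large $n$, no family with at most $(2/5-\varepsilon)V$ members is a $\delta$-certificate.*

PROOF. Let $F$ be such a family. Partition $S$ into four classes, and call a quartet *transversal* if it meets all four. A 5-subset contains either zero or two transversal quartets. Form a graph on the transversal quartets by joining two of them when their union is in $F$.

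Assign the taxa to classes independently and uniformly. A quartet is transversal with probability $3/32$, and a 5-subset meets all classes with probability $15/64$. The expected number of vertices minus edges is therefore
$$\tfrac3{32}V-\tfrac{15}{64}|F|\ge\varepsilon V/5 .$$
Fix a partition whose graph has at least $\varepsilon V/5$ components.

Choose a rooted binary tree on each class. Joining these four trees around a central edge in the three possible ways gives phylogenies $T_1,T_2,T_3$, which differ exactly on the transversal quartets. For each component, choose one of the three phylogenies and give the quartets of that component their topologies in it. Give every other quartet its common topology.

Each resulting set passes $F$, because on each member of $F$ it agrees with a single $T_i$. Hence at least $3^{\varepsilon V/5}$ sets pass. On the other hand, there are $e^{O(n\ln n)}$ phylogenies, and each has $\exp(O(\delta\ln(1/\delta))V)$ sets within distance $\delta V$. For small $\delta$, these cannot account for all the passing sets. □

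### Approximate certificates of size $(2/5+o(1))V$

A family of size $2V/5$ uses each quartet twice on average. We show that using almost every quartet exactly twice, at random, leaves very few passing sets. A small number of additional 5-subsets then eliminates those that are far from every phylogeny. Table 1 describes this construction.

**Table 1:** C-COVER$(S,\delta,\xi)$

1. Give every quartet of $S$ two slots.
2. Choose a matching in the slot hypergraph by Lemma 2, and let $F_0$ be its family of 5-subsets.
3. Choose $\lfloor\delta V\rfloor$ further 5-subsets independently and uniformly.
4. Output all the chosen 5-subsets.

The analysis rests on the following inequality, which is proved in Appendix A. It is of Brascamp–Lieb type; an analogue for permutations is due to Carlen, Lieb and Loss [14].

**Lemma 4** *Give each quartet topology $\theta$ on five taxa a weight $f(\theta)\ge0$, such that the three squared weights of each quartet sum to at most 1. Then*
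$$\sum_{T}\ \prod_{\theta\in Q_T}f(\theta)\le1,\tag{1}$$
*where $T$ ranges over the 15 phylogenies on these taxa.*

For a weight function $f$ on all $3V$ topologies, let $\Lambda(f)$ be the average of the left side of (1) over all 5-subsets of $S$. A *profile* is a function $g$ that gives a probability distribution on the three topologies of each quartet. The indicator function $I_Q$ of a set $Q$ is a profile. The next lemma uses the weak regularity method of Frieze and Kannan [15].

**Lemma 5** *For fixed $0<\xi<1$, there is a collection of $e^{O(n^3)}$ profiles which contains, for every $Q$, a profile $g$ with*
$$\Lambda\big(I_Q/\sqrt{g+\xi}\big)\le1+\xi .\tag{2}$$

PROOF. Start with the uniform profile $g$. Suppose that (2) fails, and put
$$f_t=\frac{tI_Q+(1-t)g}{\sqrt{g+\xi}} .$$
Since $f_0^2\le g$, Lemma 4 gives $\Lambda(f_0)\le1$. Integrating the derivative of $\Lambda(f_t)$ gives
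$$\xi<\Lambda(f_1)-\Lambda(f_0)=\binom n5^{-1}\sum_{x\in S}\langle v_x,I_Q-g\rangle .$$
Here $v_x(\theta)=0$ if $\theta$ involves $x$. If $\theta$ is a topology of a quartet $q$ with $x\notin q$, then
$$v_x(\theta)=\frac1{\sqrt{g(\theta)+\xi}}\sum_T\int_0^1\prod_{\theta'\in Q_T\setminus\{\theta\}}f_t(\theta')\,dt,$$
where $T$ ranges over the five phylogenies on $q+x$ that satisfy $\theta$.

Every $\theta'$ in this product involves $x$. Thus $v_x$ is determined by $g$, by $x$, and by the topologies of $Q$ that involve $x$. Its entries are at most $5\xi^{-5/2}$, so $\|v_x\|^2\le75\xi^{-5}V$.

For $n\ge8$, some $x$ has $\langle v_x,I_Q-g\rangle\ge\xi V/10$. Put $\tau=\xi^6/750$, and replace $g$ by the Euclidean projection of $g+\tau v_x$ onto the convex set of profiles. This decreases $\|I_Q-g\|^2$ by at least $\tau\xi V/10$.

Initially $\|I_Q-g\|^2\le V$. Hence (2) holds after a number of updates bounded in terms of $\xi$. Each update has at most $n3^{n^3}$ possible outcomes, which proves the lemma. □

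**Theorem 6** *For every $\delta>0$ and all large $n$, there is a $\delta$-certificate with at most $(2/5+\delta)V$ members that is passed by at most $e^{\delta V}$ sets.*

PROOF. We use C-COVER with a small $\xi$ chosen below. Its slot hypergraph has $2V$ vertices and degree $16(n-4)$, and two slots lie in at most 8 edges. Thus Lemma 2 applies, and $|F_0|\le2V/5$.

Fix $Q$ and take its profile $g$ from Lemma 5. For a quartet $q$ with topology $\theta$ in $Q$, write $\mu(q)=g(\theta)+\xi$. Give an edge the weight $\prod\mu(q)^{-1/2}$, taken over its five quartets, if its 5-subset is compatible with $Q$. Give all other edges weight zero. These weights are at most $\xi^{-5/2}$, and their average is at most $1+\xi$ by (2).

At most $2\xi V+5$ slots are unmatched. Therefore, whenever $Q$ passes $F_0$,
$$\prod_{e\in M}w(e)\ge\xi^{\,\xi V+3}\prod_q\mu(q)^{-1}.$$
Lemma 2(b) and Markov's inequality give
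$$\Pr(Q\text{ passes }F_0)\le \exp\big(O(\xi\ln(1/\xi))V\big)\prod_q\mu(q).$$
For a fixed profile, the last product sums to $(1+3\xi)^V$ over all $Q$. We sum over the $e^{O(n^3)}$ profiles as well. It follows that some choice of $F_0$ is passed by at most $\exp(O(\xi\ln(1/\xi))V)$ sets.

Fix $\beta>0$. If at least a fraction $\beta$ of all 5-subsets are incompatible with $Q$, then $Q$ passes the subsets of Step 3 with probability at most $e^{-\beta\lfloor\delta V\rfloor}$. For $\xi$ small in terms of $\beta$ and $\delta$, some outcome therefore rejects every such $Q$ and is passed by at most $e^{\delta V}$ sets.

It remains to show that a set with less than a fraction $\beta$ of incompatible 5-subsets is close to a phylogeny. We use the sampling argument of [6].

For each $m$-subset $X$, define a phylogeny $T_X$ on $S$ as follows. If $X$ is compatible, take its phylogeny and attach every $x$ for which $X+x$ is compatible to the edge prescribed by $Q$. Make all remaining choices arbitrarily.

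Choose $X$ and a disjoint quartet $q$ uniformly. By Lemma 1, $X\cup q$ is compatible with probability at least $1-\binom{m+4}{5}\beta$. In that case, $T_X$ agrees with $Q$ on $q$ unless two taxa $x,y\in q$ attach to the same edge.

Such taxa are at distance at most 3 in the phylogeny on $X+x+y$. Each leaf has at most four other leaves within this distance. Given the set $X+x+y$, the pair $\{x,y\}$ is uniform in it. So $T_X$ disagrees with $Q$ on $q$ with probability at most
$$\binom{m+4}{5}\beta+\frac{24}{m+1}.$$
Choose $m$, and then $\beta$, to make this at most $\delta/2$. Some $X$ attains this bound, and only $o(V)$ quartets meet $X$. Hence $T_X$ is within distance $\delta V$ of $Q$. □

We can now extend the calculation of [1] from one compatible 5-subset to the whole input.

**Corollary 7** *Fix $0<p<2/3$, and generate $Q$ by the error model.*

*(a) There are families of size $(2/5+o(1))V$ such that, for every $T_{\rm true}$ and conditional on passing, $Q$ has $o(V)$ errors with probability $1-o(1)$.*

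*(b) For every $\varepsilon>0$ there is $\delta>0$ with the following property. For each family of size at most $(2/5-\varepsilon)V$ there is a $T_{\rm true}$ such that, conditional on passing, $Q$ has more than $\delta V$ errors with probability $1-o(1)$.*

PROOF. Put $\omega=p/(2-2p)<1$. A passing set with $k$ errors has conditional probability $\omega^k/Z$, where $Z$ is the normalizing sum. The error-free set passes, so $Z\ge1$.

For (a), use Theorem 6 with $\delta$ tending to zero slowly. The conditional probability of at least $\sqrt\delta\,V$ errors is at most $e^{\delta V}\omega^{\sqrt\delta V}=o(1)$.

For (b), take $T_{\rm true}=T_1$ from the proof of Theorem 3. At least $\varepsilon V/10$ components have size at most $10/\varepsilon$, so
$$Z\ge(1+2\omega^{10/\varepsilon})^{\varepsilon V/10}.$$
The sets with at most $\delta V$ errors have total weight at most $\exp(O(\delta\ln(1/\delta))V)$. This is $o(Z)$ for small $\delta$. □

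### Exact certificates of size $(1/2+o(1))V$

An exact certificate must also detect very small conflicts, which the preceding count does not exclude. We now use about half of the quartets twice and the other half three times. This pattern of degrees resembles that of repeat-accumulate codes [16], and we borrow the notion of a stopping set from coding theory [17].

**Theorem 8** *There are exact certificates with at most $(1/2+o(1))V$ members.*

Fix a taxon $r$. A quartet $q$ not containing $r$ is *good* if $q+r$ is compatible with $Q$, and is *bad* otherwise. To *pin* $q$ is to put $q+r$ in the family. By Lemma 1, it suffices to force all these quartets to be good.

Let $R$ consist of the topologies of $Q$ that involve $r$. Call $q$ *regular* if some phylogeny on $q+r$ satisfies the four topologies of $R$ on this set. That phylogeny is unique, since distinct phylogenies on five taxa differ on at least two quartets. It therefore *predicts* a topology for $q$. A quartet is good exactly when it is regular and has its predicted topology in $Q$.

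**Lemma 9** *Let $e=\{a,b,c,d,x\}$ be a compatible 5-subset not containing $r$.*

*(a) The number of bad quartets in $e$ is not one.*

*(b) Suppose that all quartets of $e$ are regular, and that $\{a,b,c,d\}$ is good with topology $ab|cd$. Then $\{x,a,c,d\}$ and $\{x,b,c,d\}$ are both good or both bad. The same holds for $\{x,a,b,c\}$ and $\{x,a,b,d\}$.*

PROOF. For (a), suppose that the four quartets containing some $y\in e$ are good. Then all 5-subsets of $e+r$ containing $y$ are compatible. By Lemma 1, the fifth quartet is good too.

For (b), apply Lemma 1 on $e+r$ to $R$ together with the predicted topologies. It shows that the predictions on $e$ come from a phylogeny. So do the topologies of $Q$ on $e$, and both phylogenies satisfy $ab|cd$. In any such phylogeny, the topology of $\{x,b,c,d\}$ is obtained from that of $\{x,a,c,d\}$ by renaming $a$ as $b$. The two phylogenies thus agree on both quartets or on neither. The other pair is symmetric. □

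#### The gadget

We build a finite gadget and later pack copies of it into $S$. Fix a positive integer $J$ and $0<\varepsilon<1/10$. Constants $\eta,\gamma,L$ will be chosen in this order. The size parameter $s$ tends to infinity through multiples of $2^J$, and "with high probability" refers to this limit.

A *box* of side $\sigma$ consists of the $\sigma^4$ quartets with one taxon in each of four disjoint $\sigma$-sets $Y_1,\dots,Y_4$. To *extend* the box, introduce a set $Y_0$ of $\sigma/2$ new taxa. For $1\le i\le4$, a *new quartet of type $i$* has one taxon in each of $Y_0,\dots,Y_4$ except $Y_i$.

Give each quartet of the box one slot and each new quartet two slots. Use the 5-subsets that meet all five sets. The slot hypergraph has $5\sigma^4$ vertices and degree $8\sigma$, and two slots lie in at most 8 edges. Apply Lemma 2 with $\xi=\varepsilon$, and call the selected 5-subsets *checks*. Each check has one *base* quartet in the box and one new quartet of each type. No check is selected twice, since its base has only one slot.

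The new quartets of types 1 and 2 are *terminal*. By halving $Y_1,\dots,Y_4$, we divide those of types 3 and 4 into 16 boxes of side $\sigma/2$.

Start with one box of side $s$ and perform $J$ rounds. In each round, extend all current boxes independently and replace them by the boxes they produce. Each round creates $2s^4$ quartets and at most $s^4$ checks. The gadget thus has
$$V_0=(2J+1)s^4$$
quartets, on a taxon set $Y$ of size $\Theta(s)$. A terminal quartet lies in at most two checks, and any other gadget quartet in at most three. By Lemma 2(a), there is $C=C(J,\varepsilon)$ such that
$$\Pr(k\text{ given distinct 5-subsets are all checks})\le(C/s)^k.\tag{3}$$

We use the following terms for gadget quartets.

- Two quartets are *adjacent* if their union is a check.
- A *cycle* of length $k\ge3$ is a cyclic sequence of $k$ distinct quartets whose consecutive unions are distinct checks.
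- The *line* of a triple of taxa is the set of quartets containing it. Each quartet lies on four lines, and lines of different triples share at most one quartet.
- A check *leaves* a set of quartets if it contains exactly one of them. A *stopping set* is a set that no check leaves.

By Lemma 9(a), if $Q$ passes the checks, then the bad gadget quartets form a stopping set. Table 2 lists the pins that will force this set to be empty.

**Table 2:** C-PIN

1. Let $P_1$ contain the terminal quartets lying in fewer than two checks, and the other gadget quartets lying in fewer than three.
2. Divide $Y$ into a large constant number of nearly equal groups. Let $P_2$ contain every 4-subset of $Y$ with at least two taxa in one group.
3. Put each gadget quartet in $P_3$ independently with probability $\varepsilon$.
4. Let $P_4$ contain one quartet from each connected subset $U$ of a line that misses $P_3$, has $|U|\ge1/\eta$, and is left by fewer than $\eta|U|$ checks.
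5. Let $P_5$ contain all quartets on cycles of length at most $L$.
6. Choose $P_6$ by Lemma 10, and pin all quartets of $P_1,\dots,P_6$.

The first box and the final, unextended boxes contribute $2s^4$ quartets to $P_1$. Unmatched slots contribute at most $3\varepsilon V_0$ more. With enough groups, $|P_2|\le\varepsilon V_0$. With high probability, $|P_3|\le2\varepsilon V_0$.

To bound $P_4$, explore a connected subset of a line from a given member, accepting or rejecting each newly seen neighbor on that line. A set of size $u$ in Step 4 produces fewer than $\eta u$ rejections. For small $\eta\in(0,1)$, there are at most
$$\sum_{j\le\eta u}\binom{2u}{j}\le e^{\varepsilon u/2}$$
such explorations. Hence
$$\mathbb E|P_4|\le4V_0\sum_{u\ge1/\eta}e^{-\varepsilon u/2}\le\varepsilon V_0/2$$
for a suitable $\eta$, which we now fix. Thus $|P_4|\le\varepsilon V_0$ with probability at least $1/2$.

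By (3), the expected number of cycles of any fixed length $k$ is $O(s^4s^{k-1}s^{-k})=O(s^3)$. So, for fixed $L$, we have $|P_5|=o(s^4)$ with high probability.

#### Excluding bad quartets

Put $h=\lceil\ln^3s\rceil$. A line is *heavy* for a set $B$ if it contains at least $\gamma s$ members of $B$. We show that a nonempty stopping set without pins has many heavy lines, whereas the set of bad quartets has few.

**Lemma 10** *There is $\gamma>0$ such that, with high probability, some set $P_6$ of $o(s^4)$ quartets has the following property. Every nonempty stopping set that misses $P_1\cup P_3\cup P_4\cup P_6$ has at least $h$ heavy lines.*

PROOF. It suffices to consider inclusion-minimal nonempty stopping sets $B$ that miss $P_1\cup P_3\cup P_4$ and have fewer than $h$ heavy lines. Let $H$ be the union of the triples defining the heavy lines, so that $|H|<3h$. A member of $B$ is *light* if it lies on no heavy line. A *cluster* is a connected component of the light members.

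*Exploring a cluster.* Let $K$ be a cluster of size $m$. Start with any check meeting $K$, and list its quartets in $K$. Process the listed quartets in order. For each one, examine the previously unexamined checks containing it, and list any new members of $K$ in them.

A check other than the first is a *collision* if it contains at least two previously listed quartets, or a member of $B$ that is not light. We claim that the number $z$ of collisions satisfies
$$z\ge cm,\qquad c=\eta/37.\tag{4}$$

Let $m_3$ be the number of nonterminal members of $K$. Since $B$ misses $P_1$, there are $2m+m_3$ incidences between $K$ and the checks. Exactly $m$ of them list a new quartet.

A check that is neither first nor a collision contains exactly one previously listed quartet. It also lists a new one, because $B$ is a stopping set. There are therefore at most $m-1$ such checks. Counting incidences with previously listed quartets gives $m+m_3\le m-1+5z$, and so $m_3+1\le5z$.

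Divide the terminal members of $K$ into connected *pieces*. The two terminal quartets of a check share their triple in $Y_0\times Y_3\times Y_4$. Thus each piece is a path or cycle within one line, and at most two checks leave it. Since it misses $P_3\cup P_4$, its size is at most $2/\eta$.

If no check leaves a piece, that piece equals $B$ by minimality. Otherwise, a leaving check contains another member of $B$, which is either a nonterminal member of $K$ or is not light. There are at most $3m_3+z+1\le16z$ such checks, and no check leaves two pieces. In both cases $m\le m_3+32z/\eta\le37z/\eta$, which proves (4).

*Counting explorations.* A *record* of an exploration gives its checks in order, the quartets listed from each, and which checks are collisions. It contains at most $3m$ checks, all distinct.

Fix $H$. The first check has $O(s^5)$ possibilities. Every later check adds one taxon to the quartet being processed, and so has $O(s)$ possibilities. For a collision, that taxon either lies in $H$ or is determined by another listed quartet on a line through the current one. Listed quartets are light, so a collision has at most $4\min(\gamma s,m)+3h$ possibilities. The remaining choices in a record number $2^{O(m)}$.

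Call a record *admissible* for $H$ if it obeys these restrictions and (4). Suppose that $\gamma\le1/5$. By (3), the expected number of admissible records of size $m$ that occur among the checks is at most
$$s^4\,C_1^m\left(\frac{4\min(\gamma s,m)+3h}{s}\right)^{cm},\tag{5}$$
where $C_1$ depends only on $J$ and $\varepsilon$. Choose $\gamma$ so that $C_1(5\gamma)^c\le1/2$.

Sum (5) over $m\ge\sqrt s$ and over the $s^{O(h)}$ choices of $H$. The sum tends to zero, so with high probability every cluster has size less than $\sqrt s$. For these smaller sizes, the fraction in (5) is at most $5/\sqrt s$.

It follows that the expected number of admissible records for $H=\emptyset$ is $o(s^4)$. Let $P_6$ contain one listed quartet from each. Then $|P_6|=o(s^4)$ with high probability, and $P_6$ meets every $B$ that has no heavy line.

*Sets with a heavy line.* Suppose that the line of a triple $\ell$ is heavy for $B$. Each connected component $U$ of the part of $B$ on this line is left by at least $\eta|U|$ checks. If $|U|\ge1/\eta$, this follows from Step 4 of C-PIN. If $|U|<1/\eta$, at least one check leaves $U$, by the minimality of $B$.

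We obtain at least $\eta\gamma s$ checks $\ell+x+y$, each containing exactly one member of $B$ on the line. All but at most $9h$ of them have $x,y\notin H$. Each of those contains a further member of $B$, which includes both $x$ and $y$ and is therefore light. Different checks give different members. Hence the clusters that meet a check containing $\ell$ have total size $m\ge\eta\gamma s/2$.

Explore each of these clusters from a check containing $\ell$. Different clusters use different checks. If there are $j$ clusters, the set of first checks has at most $|Y|^{2j}/j!$ possibilities. Including the factors from (3), the first checks contribute at most
$$\sum_j\frac{(C|Y|^2/s)^j}{j!}=e^{O(s)}.$$
There are at most $2^m$ ways to divide $m$ among the clusters. Counting the other checks as in (5), the expected number of these collections of records, over all $H$ and $\ell$, is at most
$$s^{O(h)}e^{O(s)}\sum_{m\ge\eta\gamma s/2}\big(2C_1(5/\sqrt s)^c\big)^m=o(1).$$
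Thus, with high probability, no such $B$ exists. □

**Lemma 11** *There is $L$ such that, with high probability, the following holds for every $Q$ that passes the checks and the pins of $P_1\cup P_2\cup P_3\cup P_5$. The set of bad gadget quartets has fewer than $h$ heavy lines.*

PROOF. Fix the checks, so that only $P_3$ is random. Every 4-subset of a union of three groups belongs to $P_2$. By Lemma 1, each such union together with $r$ is compatible. Hence $R$, restricted to $Y+r$, is described by a constant number of phylogenies and has only $e^{O(s\ln s)}$ possibilities.

With high probability, $P_3$ contains an irregular quartet for every one of these possibilities that has more than $s\ln^2s$ irregular gadget quartets. Pinned quartets are good, so we need only consider the remaining possibilities. Fix one of them.

In each check, pair the four new quartets as in Lemma 9(b), using the predicted topology of the base. If the base is irregular, pair them arbitrarily. Within each extension, these pairs link the new quartets into paths and closed chains. The ends of the paths lie in $P_1$.

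For each new quartet of round $j$, fix a walk from it along its path or chain. Stop upon meeting $P_1\cup P_5$, or after $L_j$ steps, and put $L=\max_jL_j$. The walk visits distinct quartets. Indeed, a walk returning to its start would contain a cycle of length at most $L$; if it repeats a check, take the closest two uses of one check.

Call all quartets of the first box *secured*. Inductively, a new quartet is secured if its walk meets $P_1\cup P_3\cup P_5$ and the bases of all checks on its walk are secured. If $\phi_j$ is the largest probability that a quartet of round $j$ is unsecured, then
$$\phi_0=0,\qquad \phi_j\le(1-\varepsilon)^{L_j}+L_j\phi_{j-1}.$$
By choosing the constants $L_J,L_{J-1},\dots,L_1$ in this order, we can make every $\phi_j$ at most the positive constant $\gamma s/(2|Y|)$.

The adjacency graph has degree at most 12. Whether a quartet is secured depends only on $P_3$ within a bounded distance in this graph. By Lemma 9(b) and induction on the round, a secured quartet is good unless an irregular quartet lies within a bounded distance of it. Therefore at most $O(s\ln^2s)$ secured quartets are bad.

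Now fix $h$ lines. Their union contains at most $h|Y|$ quartets, so the expected number of unsecured quartets in it is at most $\gamma sh/2$. If all $h$ lines are heavy for the bad set, that number is at least
$$\gamma sh-h^2-O(s\ln^2s)\ge3\gamma sh/4 .$$
It depends on $O(sh)$ independent choices for $P_3$, each of which changes it by $O(1)$. The bounded differences inequality [18] bounds the probability of this deviation by $e^{-\Omega(sh)}$. A union bound over the $s^{O(h)}$ choices of lines and the $e^{O(s\ln s)}$ choices of $R$ completes the proof. □

PROOF OF THEOREM 8. For large $s$, the bounds on the pins and the conclusions of Lemmas 10 and 11 hold together with positive probability. Fix such a gadget. If $Q$ passes its checks and pins, then its bad quartets form a stopping set that misses the pins and has fewer than $h$ heavy lines. This set is empty, so all $V_0$ gadget quartets are good.

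The number of checks and pins, divided by $V_0$, is at most
$$\frac{J+2}{2J+1}+8\varepsilon.\tag{6}$$

Now let $n$ tend to infinity with the gadget fixed. Form a hypergraph whose vertices are the quartets of $S\setminus\{r\}$ and whose edges are the quartet sets of copies of the gadget. By symmetry it is regular, say of degree $D$, and any two vertices lie in $O(D/n)$ edges. A hypergraph of fixed uniformity with these properties has a matching covering all but a fraction $o(1)$ of its vertices [11, Theorem 1.1].

Take the checks and pins of every copy in this matching, and pin the uncovered quartets. If $Q$ passes this family, every quartet of $S\setminus\{r\}$ is good. By Lemma 1, the family is an exact certificate. Its size is at most $V$ times (6), plus $o(V)$. Taking $J$ large and $\varepsilon$ small proves the theorem. □

## Discussion and Conclusions

We have shown that about $n^4/60$ suitably chosen 5-subsets are necessary and sufficient to force near-agreement with a phylogeny, and that about $n^4/48$ suffice to force exact agreement. The latter bound is half the size of the Bandelt–Dress criterion. It passes the weak saturation barrier because its proof uses the topologies on a compatible 5-subset, through Lemma 9(b), in addition to the six-taxon rule.

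These results concern how much local consistency implies global consistency. They are asymptotic, and they do not reduce the $\Theta(n^4)$ time needed to read the input. Corollary 7 describes the evidence provided by passing, which is itself a rare event at a fixed error rate.

Several questions remain. First, we have not determined the optimal size of an exact certificate, which lies between $(2/5-o(1))V$ and $(1/2+o(1))V$. Secondly, our constructions are probabilistic and have large constants, so small explicit certificates would be of interest. Thirdly, one can ask for the corresponding thresholds for compatible $m$-subsets with $m>5$.

## Appendix A

PROOF OF LEMMA 4. By homogeneity and continuity, we may assume that all weights are positive and that the squared weights of each quartet sum to 1. Name the taxa $a,b,1,2,3$. For $\{i,j,k\}=\{1,2,3\}$, put
$$u_i=f(ai|jk),\quad v_i=f(bi|jk),\quad z_i=f(ab|jk),\quad y_{jk}=f(aj|bk).$$
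Then $u$ and $v$ are unit vectors, and $z_i^2+y_{jk}^2+y_{kj}^2=1$.

A phylogeny on five taxa is determined by its two *cherries*, the pairs of leaves with a common neighbor. The phylogeny with cherries $ai$ and $bk$ contributes $u_iv_k\,y_{ij}y_{jk}y_{ik}$ to (1). The three phylogenies with cherry $jk$ together contribute
$$u_iv_iz_i\,(z_kz_j+y_{ij}y_{ik}+y_{ji}y_{ki})\le u_iv_iz_i,$$
by the Cauchy–Schwarz inequality. This accounts for all 15 phylogenies. It therefore suffices to prove $\|A\|\le1$ for the $3\times3$ matrix
$$A_{ii}=z_i,\qquad A_{ik}=y_{ij}y_{jk}y_{ik}\quad(i\ne k).$$

Set
$$P=y_{12}y_{23}y_{31},\qquad P'=y_{21}y_{32}y_{13},\qquad \kappa=PP',$$
$$\sigma=z_1+z_2+z_3,\qquad \pi=z_1z_2z_3,\qquad \rho^2=\prod_i(1-z_i^2),\qquad \lambda=\sigma-P-P'.$$
Expanding $\rho^2=\prod_{j<k}(y_{jk}^2+y_{kj}^2)$ gives
$$\sum_{i\ne k}A_{ik}^2=\rho^2-P^2-P'^2 .$$
For each cyclic shift $(i,j,k)$ of $(1,2,3)$, we have
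$$A_{ik}A_{ki}=\kappa,\qquad A_{ij}A_{jk}=P'A_{ik},\qquad A_{kj}A_{ji}=PA_{ki}.$$
Hence $\det A=\pi-\kappa\lambda$. Up to sign, the nine $2\times2$ minors of $A$ are
$$z_iz_k-\kappa,\qquad A_{ik}(z_j-P'),\qquad A_{ki}(z_j-P).$$

By the Cauchy–Binet formula, $\Delta=\det(I-A^{\mathsf T}A)$ is the alternating sum of the squared minors of $A$ of orders 0 to 3. Since $\rho^2=1-\sum z_i^2+\sum_{i<k}z_i^2z_k^2-\pi^2$, we obtain
$$\Delta=P^2+P'^2-2\kappa\sum_{i<k}z_iz_k+3\kappa^2+2\pi\kappa\lambda-\kappa^2\lambda^2+\sum_{\rm cyclic}\big[A_{ik}^2(z_j-P')^2+A_{ki}^2(z_j-P)^2\big].$$
Each bracket is at least $2\kappa(z_j-P)(z_j-P')$. Also $P^2+P'^2\ge2\kappa$ and $\sum z_j^2\ge\sum_{i<k}z_iz_k$. Therefore
$$\Delta\ge2\kappa\big(1-\sigma(P+P')+\pi\lambda\big)+\kappa^2(9-\lambda^2).$$

The Cauchy–Schwarz and arithmetic-geometric mean inequalities give
$$P+P'\le\rho\le(1-\sigma^2/9)^{3/2}.$$
In particular $-1\le\lambda\le3$. The function $\sigma(1-\sigma^2/9)^{3/2}$ is largest at $\sigma=3/2$, so $\sigma(P+P')\le9\sqrt3/16$. Furthermore, $\pi\lambda\ge\pi(\sigma-1)$. The right side is nonnegative for $\sigma\ge1$, and is otherwise at least $-\sigma^3(1-\sigma)/27\ge-1/256$. Thus
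$$\Delta\ge2\kappa\left(1-\frac{9\sqrt3}{16}-\frac1{256}\right)>0 .$$

So 1 is never a singular value of $A$. The set of positive normalized weights is connected, and $\|A\|$ is continuous on it. When all weights equal $1/\sqrt3$, we have $\|A\|=5/(3\sqrt3)<1$. Hence $\|A\|<1$ on the whole set. □

## Appendix B

PROOF OF LEMMA 2. Put $N=\lfloor(1-\xi)W\rfloor$. The random greedy process repeatedly chooses a uniform edge disjoint from those already chosen. Under our hypotheses, Theorem 2.1 of [11] gives the following with probability $1-o(1)$. Uniformly for $i<N$, the number of available edges after $i$ steps is
$$(1+o(1))\,WD\,(1-i/W)^5.$$
Condition on this event, which increases probabilities by a factor of at most 2. Let $M$ consist of the first $N$ edges.

While the estimate holds, each step chooses a given edge with probability at most $2/(WD\xi^5)$. There are at most $W^k$ ways to assign steps to $k$ given edges. This proves (a).

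A given matching has $N!\le\prod_{i<N}(W-i)$ orderings, and $\prod_{i<N}(1-i/W)\ge e^{-W}$. Its probability is therefore at most
$$D^{-N}e^{4W+o(W)}.\tag{7}$$

Fix a set $U$ of $5N$ vertices. Let $Z_U$ be the sum of the weight products over all matchings with vertex set $U$, and suppose that $Z_U>0$. Choose such a matching $M'$ with probability proportional to its weight product. Then $\ln Z_U$ equals the entropy of $M'$ plus $\mathbb E\sum_{e\in M'}\ln w(e)$.

Give the vertices independent uniform times in $[0,1]$, and reveal their matching edges in decreasing order of time. Let $a_v$ be the total weight of the edges inside $U$ that contain $v$ and avoid all edges revealed before $v$. The chain rule and Gibbs' inequality give
$$\ln Z_U\le\mathbb E\sum_{v\text{ first in its edge of }M'}\ln a_v .$$

Call an edge *exceptional* if two of its vertices lie in one edge of $M'$. There are at most $80N$ exceptional edges. Given $M'$ and the time $t$ of $v$, the vertex $v$ is first in its edge with probability $t^4$. Given this as well, a nonexceptional edge at $v$ inside $U$ is available with probability $t^{20}$.

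Put $D'=(1+\xi)DW/N$. The total weight at a vertex of $U$ is on average at most $D'$, and the number of exceptional edges there is on average at most 80. Apply Jensen's inequality, first to the remaining times and then to the average over $U$. This yields
$$\ln Z_U\le N\int_0^15t^4\ln(t^{20}D'+80K)\,dt=N(\ln D'-4+o(1)).$$

Multiply by (7) and sum over $U$. We obtain
$$\mathbb E\prod_{e\in M}w(e)\le\binom{5W}{5N}\left(\frac{D'}{D}\right)^Ne^{4(W-N)+o(W)}=\exp\big(O(\xi\ln(1/\xi))W\big),$$
which proves (b). □
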